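# A Šidák Inequality for Gaps at Levels up to 5%, and Wavelet Detection of Change Points under Dependent Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Jumps of a regression function can be detected from the gap between the largest and the $(m+1)$-th largest absolute wavelet coefficient. The worst case of this gap is studied over all centered Gaussian vectors with variances at most one, of any dimension and any correlation. For every $m$ and every level $\beta\le0.05$, the smallest valid critical value is shown to be exactly Šidák's value for $m$ independent normal variables. The same holds at any fixed level if $m=1$ or $m$ is large enough, and a weaker bound is proved at all levels. This gives a finite-sample calibration of the gap test of Zhao, Tian and Xia under arbitrarily correlated Gaussian noise, when bounds on the coefficient variances and on the slope between jumps are known. Under uniform random design and at suitable resolution levels, the test is consistent and locates the jumps.

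**Keywords** change point; wavelet transformation; random design; dependent noise; Šidák's inequality; Gaussian order statistics.

**MR(2020) Subject Classification** 62G10; 60E15; 62G08

## 1. Introduction

A regression curve with a few jumps is badly fitted by methods that assume smoothness everywhere, so the jumps have to be found first. Wavelets turn this task into a search for a few unusually large coefficients. Wang [1] compared the largest coefficient with a threshold that grows with the sample size; Raimondo and Tajvidi [2] modelled the exceedances over a high threshold; Zhao, Tian and Xia [3] treated random design, and measured how far the $m$ largest absolute coefficients stand above the next one, where $m$ bounds the number of jumps.

The critical values in [3] depend on $m$ but not on the number of coefficients. They were justified asymptotically for i.i.d. noise, and dependent noise was left as an open problem. This suggests a question: how large can the gap be made by choosing the number of coefficients and their correlations in the worst way?

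In this paper we answer the question for Gaussian noise at the usual significance levels. Let $z$ be a centered Gaussian vector of any dimension $N$ with variances at most one. Let $|z|_{(1)}\ge|z|_{(2)}\ge\cdots$ be its ordered absolute coordinates, with $|z|_{(i)}=0$ for $i>N$, and let $Z\sim N(0,1)$. We prove that

$$P\{|z|_{(1)}-|z|_{(m+1)}\le c\}\ \ge\ P\{|Z|\le c\}^m \tag{1}$$

whenever the right side is at least $0.95$. Equality holds when $m$ coordinates are independent standard normal and the rest vanish. Thus a multiplicity correction for $m$ tests suffices, however many correlated coefficients are examined.

For $N=m$, (1) is the inequality of Šidák [4] and Khatri [5]. For $N>m$ their result gives only the exponent $N$. The event in (1) is then not convex, so it is not covered by Royen's correlation inequality [6]. Gaussian isoperimetry gives a bound free of $N$, but it roughly doubles the critical value (Remark 1).

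Other work on gaps goes in different directions. Taylor, Loftus and Tibshirani [7], Azaïs, De Castro and Mourareau [8] and Sood [9] studied finite-sample tests based on the separation of the leading coordinates; these tests use the correlation matrix. The anti-concentration results in [10–13] bound from above the probability that a maximum, an order statistic or a gap falls in a short interval, whereas (1) is a bound from below. We know of no earlier statement of (1) for general $N$.

Three ingredients of our proof are borrowed. We condition on the coordinate that attains the maximum, as in [7, 10]. We then apply Anderson's theorem [14], as in Šidák's proof. We also divide by the number of exceedances so that a sum over coordinates collapses, a device familiar from multiple testing [15]. We combine these into a differential inequality that yields the exact constant.

The paper is arranged as follows. Section 2 gives the model. Section 3 proves (1) and applies it to detection, and Section 4 treats estimation. Critical values are compared in Section 5, and Section 6 states what remains open.

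## 2. Model and assumptions

We observe

$$Y_i=f(X_i)+\varepsilon_i,\quad i=1,\ldots,n,\qquad f(x)=g(x)+\sum_{r=1}^q\Delta_r1\{x\ge\theta_r\},$$

where $X_i\in[0,1]$, $0<\theta_1<\cdots<\theta_q<1$ and $\Delta_r\ne0$. For a given $m\ge1$, the hypotheses are

$$H_0:\ q=0,\qquad H_1(m):\ 1\le q\le m.$$

Let $Y_{[i]}$ be the response attached to the $i$-th smallest design point $X_{(i)}$. At resolution level $j$, split the sorted sample into $N=2^j>m$ blocks of even length $L=n/N$. The empirical Haar coefficients are

$$w_k=L^{-1/2}\sum_{i=1}^{L/2}\big(Y_{[(k-1)L+i]}-Y_{[(k-1)L+L/2+i]}\big)=w_k(f)+z_k,\quad k=1,\ldots,N,$$

where $w_k(f)$ and $z_k$ are the contributions of the values $f(X_i)$ and of the errors. The statistics of [3] are

$$T_i=|w|_{(i)}-|w|_{(m+1)},\quad i=1,\ldots,m.$$

We use the following assumptions.

(A): Given the design, the errors are jointly Gaussian with mean zero, and every $z_k$ has variance at most a known number $\sigma^2>0$, which may depend on $n$.

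(B): $g$ is Lipschitz with a known constant $K\ge0$.

(C): The $X_i$ are i.i.d. uniform on $[0,1]$.

Assumption (A) leaves the correlations of the $z_k$ unrestricted. It holds, for example, if the eigenvalues of the conditional error covariance matrix are at most $\sigma^2$. Assumption (C) is needed only in Theorems 4 and 5.

Put $I_k=(X_{((k-1)L+1)},X_{(kL)}]$ and $v=K\max_k|w_k(\mathrm{id})|$, where $\mathrm{id}(x)=x$. The number $v$ can be computed from the design. By (B), $|w_k(g)|\le v$ for every $k$, and hence

$$|w_k(f)|\le v\quad\text{if $I_k$ contains no change point.} \tag{2}$$

## 3. Detection of change point

Let $\mathcal G$ be the class of centered Gaussian vectors of any finite dimension with variances at most one, and write $G_m(z)=|z|_{(1)}-|z|_{(m+1)}$. For $x\ge0$ put

$$F(x)=P\{|Z|\le x\},\quad Q=1-F,\quad \varphi=F',\quad h=\varphi/Q.$$

By Sampford [16], $h$ is convex and $0<h'(x)=h(x)(h(x)-x)<1$. It follows that $x<h(x)<x+1$ and that, for $c,s\ge0$,

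$$Q(c+s)\le Q(c)Q(s),\qquad F(c+s)-F(s)\ge F(c)Q(s). \tag{3}$$

For $c>0$ let $\xi_c$ have the law of $|Z|-c$ given $|Z|>c$. Then

$$P\{\xi_c>s\}=\exp\Big(-\int_0^sh(c+r)\,dr\Big)\le e^{-cs},$$

so $\xi_c$ decreases stochastically to zero as $c$ grows.

We need two lemmas. The first concerns only the normal distribution.

**Lemma 1** *1) Put $J(c)=\int_0^\infty\varphi(c+s)/Q(s)\,ds$. Then*

$$J(c)\le e^{-c^2/2}\Big(\frac{0.81}{c}+\frac{0.65}{c^2}+\frac{0.2}{c^3}\Big),\qquad \lim_{c\to\infty}\frac{J(c)}{Q(c)}=1.$$

*2) For $\kappa\ge1$ put $u(s)=\kappa F(s)/Q(s)$ and $U=u(\xi_c)$. The inequality*

$$E\min(U,\omega)\le\frac{\omega}{1+\omega},\quad 0\le\omega\le\infty, \tag{4}$$

*with right side $1$ at $\omega=\infty$, holds if $\kappa=1.41$ and $c\ge\sqrt5$. For any fixed $\kappa$, it holds for all sufficiently large $c$.*

**Proof** 1) Let $\bar h(s)=0.81+0.65s+0.1s^2$. For $s\ge0$,

$$\bar h^2-s\bar h-\bar h'=0.0061+s(0.043-0.0655s+0.03s^2)+0.01s^4>0,$$

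because the quadratic in parentheses has negative discriminant. Hence $-(\varphi/\bar h)'=\varphi\,(s\bar h+\bar h')/\bar h^2\le\varphi$. Integration over $(s,\infty)$ gives $h\le\bar h$. The bound now follows from

$$J(c)=e^{-c^2/2}\int_0^\infty e^{-cs}h(s)\,ds.$$

The limit follows from $J(c)/Q(c)=E[1/Q(\xi_c)]$ by dominated convergence.

2) Let $\kappa=1.41$. By stochastic monotonicity it suffices to take $c=\sqrt5$, where $Q(c)=0.025347\ldots$ and $h(c)=2.583\ldots$. By part 1),

$$EU=\kappa\big(J(c)/Q(c)-1\big)\le1.41\,(3.24\times0.5102-1)<12/13.$$

This proves (4) for $\omega\ge12$. For $\omega\le12$, (4) follows by integration if $P\{U>x\}\le(1+x)^{-2}$ on $[0,12]$. Since $Q(1.7)<0.1$, we have $u(1.7)>12$. So it is enough to show that

$$\frac12\int_0^sh(c+r)\,dr\ge\log(1+u(s)),\quad 0\le s\le1.7. \tag{5}$$

We have $h(c)>2.58$ and $h'(c)>0.88$. By convexity, the left side is at least $1.29s+0.22s^2$. Using $h\le\bar h$ and $F(s)\le\min(0.8s,1)$, the right side is

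$$\int_0^sh(r)\,dr+\log(1+0.41F(s))\le0.81s+0.325s^2+\frac{s^3}{30}+\min(0.33s,\,0.344).$$

It remains to check that $D(s)=0.48s-0.105s^2-s^3/30$ is at least $\min(0.33s,0.344)$. The function $D$ is concave, with $D(0)=0$, $D(1.05)>0.349$ and $D(1.7)>0.348$. Hence $D(s)\ge0.33s$ on $[0,1.05]$ and $D(s)>0.344$ on $[1.05,1.7]$. This proves (5).

For general $\kappa$, take $c\ge4\kappa$ so large that $EU\le1/2$. This gives (4) for $\omega\ge1$. If $u(s)\le1$, then $Q(s)\ge1/2$ and $u(s)\le2\kappa s$, so

$$P\{\xi_c>s\}\le e^{-cs}\le e^{-2u(s)}\le(1+u(s))^{-2}.$$

Integration gives (4) for $\omega\le1$. □

The second lemma bounds the density of the maximum on the event that the gap is large.

**Lemma 2** *Let $z\in\mathcal G$ have dimension $N>m$, a nonsingular covariance matrix and standard deviations $\sigma_1\ge\cdots\ge\sigma_N$. Fix $c>0$ and put*

$$y=\max_{m<i\le N}\Big(1-\frac mi\Big)\sigma_i\in(0,1),\qquad B(t)=P\{G_m(z)>c,\ |z|_{(1)}>t\},\quad t\ge c.$$

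*For $0<x\le1$, let $W(x)=\exp\{-2(x^{-2}-1)\}$ if $c\ge\sqrt5$, and $W(x)=1$ otherwise. Then $B(t)=\sum_k\int_t^\infty p_k(x)\,dx$ for functions $p_k\ge0$ which satisfy, for $t>c$ and $s=t-c$,*

$$\frac{p_k(t)}{W(\sigma_k)}\le\frac{\varphi(t)}{F(t)}\,(1-B(t)), \tag{6}$$

$$\sum_{k=1}^N\frac{p_k(t)}{W(\sigma_k)}\le\frac{m\varphi(t)}{F(t)-F(s)}\,\min\Big\{1-B(t),\ \frac{F(s)}y\Big\}. \tag{7}$$

**Proof** Let $\varphi_k$ be the density of $|z_k|$, and put

$$M_k=\max_{l\ne k}|z_l|,\qquad V_k=\#\{l\ne k:|z_l|>s\}.$$

Ties have probability zero. Conditioning on the coordinate that attains the maximum, and using symmetry, we obtain the formula for $B$ with

$$p_k(t)=\varphi_k(t)\,P\{M_k\le t,\ V_k\le m-1\mid z_k=t\}.$$

We first derive a general bound for such conditional expectations. Anderson's theorem [14] states that if $\zeta$ is a centered Gaussian vector, $\rho$ is a fixed vector and $C$ is a symmetric convex set, then $P\{\zeta+x\rho\in C\}$ is nonincreasing in $|x|$. Given $z_k=x$, the other coordinates have the form $\zeta+x\rho$. So if $H$ is a positive mixture of indicators of symmetric convex sets in those coordinates, then $E[H\mid z_k=x]$ is nonincreasing in $|x|$. For $0\le r<t$ this gives

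$$\varphi_k(t)E[H\mid z_k=t]\le b(\sigma_k)\,E[H;\ r<|z_k|\le t],\qquad \frac1{b(\sigma_k)}=\int_r^te^{(t^2-x^2)/(2\sigma_k^2)}dx.$$

Clearly $b(\sigma_k)\le b(1)=\varphi(t)/(F(t)-F(r))$. Moreover, Jensen's inequality gives

$$b(1)/b(\sigma_k)\ge\exp\{\gamma(\sigma_k^{-2}-1)\},$$

where

$$2\gamma=t^2-E[Z^2\mid r<|Z|\le t]\ge t^2-1-rh(r)\ge t^2-1-r-r^2.$$

The last expression is at least $4$ when $t-r\ge\sqrt5$. Therefore, for $r=0$ and for $r=s$,

$$\frac{\varphi_k(t)E[H\mid z_k=t]}{W(\sigma_k)}\le\frac{\varphi(t)}{F(t)-F(r)}\,E[H;\ r<|z_k|\le t]. \tag{8}$$

The event in $p_k$ need not be convex, so we majorize its indicator. Let $i_0$ attain the maximum that defines $y$, and put

$$H_k^{(1)}=1\{M_k\le t\},\qquad H_k^{(2)}=\frac{m\,H_k^{(1)}}{1+V_k},\qquad H_k^{(3)}=\frac{H_k^{(2)}}{i_0-m}\sum_{l\le i_0,\ l\ne k}1\{|z_l|\le s\}.$$

Each function is at least $1$ on $\{M_k\le t,\ V_k\le m-1\}$. For the third, note that the sum has at least $i_0-1$ terms, of which at most $m-1$ vanish on this event. Each function is also a mixture of the required kind, because products of such mixtures are again such mixtures and

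$$\frac1{1+V_k}=\int_0^1\prod_{l\ne k}\big(x+(1-x)1\{|z_l|\le s\}\big)\,dx.$$

Apply (8) to $H_k^{(1)}$ with $r=0$. Since $P\{|z|_{(1)}\le t\}\le1-B(t)$, we obtain (6).

Next take $r=s$. On $\{|z_k|>s\}$, the number $1+V_k$ counts all coordinates whose absolute value exceeds $s$. Hence $\sum_k1\{|z_k|>s\}/(1+V_k)\le1$, and so

$$\sum_kE[H_k^{(2)};\ s<|z_k|\le t]\le mP\{|z|_{(1)}\le t\}\le m(1-B(t)),$$

$$\sum_kE[H_k^{(3)};\ s<|z_k|\le t]\le\frac m{i_0-m}\sum_{l\le i_0}F(s/\sigma_l)\le\frac{mF(s)}y.$$

The last step uses $F(s/\sigma_l)\le F(s)/\sigma_{i_0}$, which follows from the concavity of $F$. Together with (8), these two bounds give (7). □

### 3.1 Critical region and confidence bounds

In the next two proofs we may assume that $N>m$ and that the covariance matrix is nonsingular. Indeed, we can append zeros to $z$ and replace it by $\sqrt{1-\epsilon}\,z+\sqrt\epsilon\,z'$, where $z'$ is an independent standard Gaussian vector. The set $\{G_m\le c\}$ is closed, so a lower bound on its probability persists as $\epsilon\to0$. Note also that $B(c)=P\{G_m(z)>c\}$.

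We begin with a bound that holds at all levels.

**Theorem 1** *Let $\lambda(c)=J(c)/F(c)$. For all $z\in\mathcal G$, $m\ge1$ and $c>0$,*

$$P\{G_m(z)\le c\}\ge e^{-m\lambda(c)}.$$

*Moreover, $\lambda(c)\sim-\log F(c)$ as $c\to\infty$.*

**Proof** By (7), (3) and $W\le1$, for almost every $t=c+s$,

$$\frac{-B'(t)}{1-B(t)}\le\frac{m\varphi(c+s)}{F(c)Q(s)}.$$

Integration over $s>0$ gives the inequality. The last assertion follows from Lemma 1. □

Theorem 1 has the exponent of (1) only in the limit. Our main theorem removes the loss by using all the bounds of Lemma 2. If $y$ is small, few coordinates beyond the first $m$ have large variance, and (6) is effective. If $y$ is large, the $(m+1)$-th absolute coordinate is rarely near zero, and the factor $F(s)/y$ in (7) is effective.

**Theorem 2** *For $0<\beta<1$ define $c^*=c^*(m,\beta)$ by $F(c^*)^m=1-\beta$. Then*

$$\max_{z\in\mathcal G}P\{G_m(z)>c^*\}=\beta$$

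*in each of the following cases:*

*1) $\beta\le0.05$ and $m$ is arbitrary;*

*2) $m=1$ and $\beta$ is arbitrary;*

*3) $m\ge m_0(\beta)$, where $m_0(\beta)$ depends only on $\beta$.*

**Proof** Write $c=c^*$. The value $\beta$ is attained by $m$ independent standard normal coordinates followed by any number of zeros. It remains to prove that $B(c)\le\beta$.

First let $m=1$, and use the notation of the proof of Lemma 2. Then

$$B(c)=\sum_k\int_c^\infty\varphi_k(t)P\{M_k\le t-c\mid z_k=t\}\,dt.$$

In the $k$-th integral substitute $Q(t/\sigma_k)=Q(c/\sigma_k)Q(x/\sigma_k)$, with $x>0$. Then $\varphi_k(t)\,dt=Q(c/\sigma_k)\varphi_k(x)\,dx$, and $t-c\le x\le t$ by (3). Anderson's theorem gives

$$B(c)\le Q(c)\sum_k\int_0^\infty\varphi_k(x)P\{M_k\le x\mid z_k=x\}\,dx=Q(c)\sum_kP\{M_k\le|z_k|\}=\beta.$$

Now let $m\ge2$. We choose $\kappa$ so that

$$c\ge\sqrt5,\qquad \kappa(1-\beta)F(c)\ge1.3,\qquad\text{and (4) holds.} \tag{9}$$

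In case 1) take $\kappa=1.41$. This works by Lemma 1, since $Q(c)\le1-\sqrt{0.95}<0.02533<Q(\sqrt5)$ and $1.41\times0.95^{3/2}>1.3$. In case 3) take $\kappa=1.3/(1-\beta)^2$. This works for large $m$, since $F(c)\ge1-\beta$ and $c\to\infty$ as $m\to\infty$.

Suppose that $B(c)>\beta$, and choose $t_0>c$ with $B(t_0)=\beta$. We reach a contradiction in two steps.

*Step 1.* Let $\tau$ be a random variable on $(0,1]$ with distribution function $W$, independent of $U$. Put $\eta=\min(1,y/\tau)$ and $a=1.3y$. The variable $2(\tau^{-2}-1)$ is standard exponential, so $E\tau^{-2}=3/2$. Hence

$$\eta\ge y,\qquad E\eta\le y\sqrt{3/2}<1.225\,y. \tag{10}$$

Since $W(\sigma_k)=P\{\tau\le\sigma_k\}$, for almost every $t$ we have

$$-B'(t)=E\sum_{k:\ \sigma_k\ge\tau}\frac{p_k(t)}{W(\sigma_k)}.$$

If this sum has $i>m$ terms, then $(1-m/i)\tau\le y$. So it always has at most $m/(1-\eta)$ terms, where $1/0=\infty$.

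For $t=c+s>t_0$ we have $1\le(1-B(t))/(1-\beta)$. Writing $R=F(s)/(F(t)-F(s))$, we therefore obtain from (6) and (7) that

$$\frac{-B'(t)}{1-B(t)}\le\frac{m\varphi(t)}{F(t)}\,E\min\Big\{\frac1{1-\eta},\ 1+R,\ \frac R{(1-\beta)y}\Big\}.$$

By (3) and (9), $R\le(1-\beta)u(s)/1.3$. Thus the minimum is at most $\Psi(\eta,u(s))$, where

$$\Psi(\eta,x)=\min\{1/(1-\eta),\ 1+x,\ x/a\}.$$

The measure $m\varphi(t)\,dt/F(t)$ on $(c,\infty)$ has total mass $-\log(1-\beta)$. After normalization it is stochastically smaller than the law of $c+\xi_c$, because $1/F$ is decreasing. Also $\Psi(\eta,u(s))$ is nondecreasing in $s$. Integrating over $t>t_0$, we get

$$-\log(1-\beta)\le-\log(1-\beta)\,E\Psi(\eta,U).$$

Hence $E\Psi(\eta,U)\ge1$.

*Step 2.* We show that $E\Psi(\eta,U)<1$. Condition on $\eta$. If $\eta>a$, then

$$\Psi(\eta,U)=\Big(\frac1a-1\Big)\min\Big(U,\frac a{1-a}\Big)+\min\Big(U,\frac\eta{1-\eta}\Big).$$

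By (4), its conditional mean is at most $1-a+\eta$.

If $\eta\le a$, put $d=a-\eta$. By (10), $0\le d\le0.3y\le0.3$. Then (4) gives

$$E[\Psi(\eta,U)\mid\eta]\le\frac1aE\Big[\min\Big(U,\frac a{1-\eta}\Big)\,\Big|\,\eta\Big]\le\frac1{1+d}=1-d+\frac{d^2}{1+d}\le1-d+0.07y.$$

In both cases the conditional mean is at most $1+\eta-1.23y$. By (10),

$$E\Psi(\eta,U)\le1-0.005y<1,$$

which contradicts Step 1. □

**Remark 1** The standard concentration argument gives less. Each variable $\pm z_k-|z|_{(m+1)}$ is a $2$-Lipschitz function of a standard Gaussian vector. It is positive with some probability $\pi_k^\pm\le1/2$, and these probabilities sum to at most $m$. By Gaussian isoperimetry and (3), it exceeds $c$ with probability at most $\pi_k^\pm Q(c/2)$. This yields $P\{G_m(z)>c\}\le mQ(c/2)$.

**Remark 2** The absolute values are needed, since the signed gap of $(Z,-Z)$ is $2|Z|$. Normal marginals alone are not enough either. Let $Q(x_N)=1/N$. Draw one uniformly chosen coordinate from the law of $Z$ given $|Z|>x_N$, and set all the others equal to a single draw from the law of $Z$ given $|Z|\le x_N$. Every coordinate is then standard normal, but $G_m\to\infty$ in probability as $N\to\infty$.

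We return to the regression model. Define

$$\hat S=\{k:\ |w_k|-|w|_{(m+1)}>\sigma c^*(m,\beta)+2v\}.$$

We reject $H_0$ when $\hat S$ is nonempty, that is, when $T_1>\sigma c^*+2v$.

**Theorem 3** *Under assumptions (A) and (B), the following statements hold for every design and every sample size.*

*1) Let $\beta\le0.05$. With probability at least $1-\beta$, every interval $I_k$ with $k\in\hat S$ contains a change point. In particular, the test has level $\beta$.*

*2) If $K=0$, no constant smaller than $c^*$ gives level $\beta$ for all noises satisfying (A).*

*3) Let $\beta\le1/2$, and let $c_i=\sqrt{2\log(m(m-i+1)/\beta)}$ be the critical values of [3]. Under $H_0$,*

$$P\Big(\bigcup_{i=1}^m\{T_i>\sigma c_i+2v\}\Big)\le\beta.$$

**Proof** Condition on the design.

1) Put $\tilde z_k=z_k$ if $I_k$ contains no change point, and $\tilde z_k=0$ otherwise. By (2), $|w|_{(m+1)}\ge|\tilde z|_{(m+1)}-v$. If $I_k$ contains no change point, then also $|w_k|\le|\tilde z|_{(1)}+v$. Such a $k$ can therefore lie in $\hat S$ only if $G_m(\tilde z/\sigma)>c^*$. Apply Theorem 2.

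2) The Haar vectors at level $j$ are orthonormal. Take the sorted error vector to be a combination of $m$ of them with independent $N(0,\sigma^2)$ weights. Under $H_0$, we then have $P\{T_1>\sigma c\}=1-F(c)^m>\beta$ for $0\le c<c^*$.

3) Since $T_i\le T_1$ and $c_i\ge c_m$, the union implies $G_m(z/\sigma)>c_m$. For $m=1$, Theorem 2 bounds its probability by $Q(c_1)\le e^{-c_1^2/2}=\beta$. For $m\ge2$ we have $c_m>1.6$ and $F(c_m)>0.89$, and Lemma 1 gives $J(c_m)\le0.81e^{-c_m^2/2}$. By Theorem 1, the probability is at most $m\lambda(c_m)\le me^{-c_m^2/2}=\beta$. □

### 3.2 The consistency of detection

A jump near the end of a block has a small Haar coefficient. Under random design such a position is unlikely, provided that

$$L=O(\sqrt n),\qquad \frac L{(1+\sigma^2)\log n}\to\infty. \tag{11}$$

For bounded $\sigma$, this covers the choice $L\asymp(\log n)^\delta$, $1<\delta<2$, made in [3].

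**Theorem 4** *Let $m$ and $f$ be fixed and satisfy $H_1(m)$. Suppose that (A)–(C) and (11) hold, and that $\beta=\beta_n\in[1/n,0.05]$. Then, with probability tending to one, every change point lies in some $I_k$ with $k\in\hat S$. In particular, the test is consistent.*

**Proof** The length of each $I_k$ is distributed as $X_{(L-1)}$. By the binomial Chernoff bound, it exceeds $2L/n$ with probability at most $e^{-L/4}$. A union bound shows that, with probability tending to one,

$$\max_k|I_k|\le2L/n,\qquad v\le KL^{3/2}/n=o(1),\qquad \max_k|z_k|\le2\sigma\sqrt{\log n}. \tag{12}$$

Work on this event, with $n$ so large that each $I_k$ contains at most one change point. Since $q\le m$, (2) gives $|w|_{(m+1)}\le\max_k|z_k|+v$.

Let $\nu_r=\#\{i:X_i<\theta_r\}$, and let $d_r$ be the distance from $\nu_r$ to the nearest multiple of $L$. If $d_r>0$, then $\theta_r\in I_k$ for $k=\lceil\nu_r/L\rceil$, and the jump contributes $|\Delta_r|d_r/\sqrt L$ in absolute value to $w_k$. Hence $k\in\hat S$ as soon as

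$$|\Delta_r|d_r/\sqrt L>2\max_l|z_l|+4v+\sigma c^*.$$

Since $c^*\le\sqrt{2\log(mn)}$, this holds when $d_r>x_n=C(1+\sigma)\sqrt{L\log n}$, for a suitable constant $C$. By (11), $x_n=o(L)$.

The binomial law of $\nu_r$ is unimodal, with largest atom $O(n^{-1/2})$. Consider one residue class modulo $L$. Apart from at most two atoms nearest the mode, each atom in the class is at most the average of the next $L$ atoms in the direction of the mode. The class therefore has probability at most $1/L+O(n^{-1/2})=O(1/L)$. It follows that $P\{d_r\le x_n\}=O((x_n+1)/L)\to0$. □

## 4. Estimation of change points

**Theorem 5** *Write $\hat S=\{k_1<\cdots<k_{\hat q}\}$ and put $\hat\theta_r=X_{(k_rL)}$. Under (A) and (B), with $\beta\le0.05$, we have $P\{\hat q\le q\}\ge1-\beta$ for every $n$. Under the assumptions of Theorem 4,*

$$P\Big\{\hat q=q,\ \max_r|\hat\theta_r-\theta_r|\le2^{1-j}\Big\}\ge1-\beta_n-o(1).$$

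**Proof** The intervals $I_k$ are disjoint, so the first assertion follows from Theorem 3. Now intersect the events of Theorems 3 and 4 with (12). For large $n$, each selected interval then contains exactly one change point, and every change point is covered. These intervals have length at most $2L/n=2^{1-j}$. □

**Remark 3** The estimator $k_r/2^j$ used in [3] lies within $O(2^{-j})$ of $\nu_r/n$. But $\sqrt n(\nu_r/n-\theta_r)$ has a nondegenerate normal limit. When $L=o(\sqrt n)$, that estimator therefore has error of order $n^{-1/2}$ rather than $2^{-j}$. This is why Theorem 5 uses the design point $X_{(k_rL)}$.

## 5. Numerical properties

Table 1 compares the critical values at $\beta=0.05$. The entries are evaluations of the formulas above, and no simulation is involved.

| $m$ | 1 | 2 | 3 | 6 | 10 |
|---|---|---|---|---|---|
| Exact worst-case value $c^*$ | 1.96 | 2.24 | 2.39 | 2.63 | 2.80 |
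| Smallest value $c_m$ in [3] | 2.45 | 2.72 | 2.86 | 3.09 | 3.26 |
| Value $c_1$ applied to $T_1$ in [3] | 2.45 | 2.96 | 3.22 | 3.63 | 3.90 |
| Isoperimetric value (Remark 1) | 3.92 | 4.48 | 4.79 | 5.28 | 5.61 |

Table 1 Critical values in units of $\sigma$

The examples in [3] use $m=3$ and $m=6$, where the critical value for $T_1$ falls by about a quarter. With the same allowance $2v$, our rejection region contains that of [3]. The value $c^*$ is exact for the worst case only. For white noise with $m$ fixed and $N\to\infty$, the noise gap tends to zero in probability, so both tests are conservative.

## 6. Conclusions

At levels up to $5\%$, we have found the least favourable centered Gaussian law, with variances at most one, for the gap between the largest and the $(m+1)$-th largest absolute coordinate. It consists of $m$ independent standard normal coordinates, with all others equal to zero. This calibrates the wavelet gap test in finite samples and answers the dependence problem of [3] under assumptions (A) and (B).

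We conjecture that (1) holds for all $m$ and $c$, but we have not proved this. Outside the three cases of Theorem 2 we have only weaker bounds, such as Theorem 1. We also assume joint normality, which [3] does not. Remark 2 shows that, once independence is dropped, symmetry and tail conditions on the marginal laws cannot replace it.
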